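\documentclass[12pt]{amsart}
\usepackage{amsmath,amsthm,amssymb,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{A Sharp Chromatic Bound and a Refined Characterization for EFX Orientations on Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In graphical fair division, the agents are the vertices of a simple graph $G$, the goods are its edges, and each agent has a monotone valuation on her incident edges. An orientation gives each good to one of its endpoints. Zeng and Mehta proved that if every valuation admits an orientation that is envy-free up to any good (EFX), then $\chi(G)\le 3$. Zeng later characterized the graphs with this property.

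We extend the chromatic bound to all graphs. Every graph has a 0-1 additive valuation under which every orientation violates EFX for at least $\lfloor\chi(G)/2\rfloor-1$ agents. This is best possible for each chromatic number at least two, even if arbitrary monotone valuations are allowed. The proof rests on a strengthening of Folkman's coloring theorem.

We also determine when an EFX orientation is guaranteed if a prescribed set of agents is unrestricted and each other agent assigns at most two distinct values to her individual edges. This characterization can be tested in polynomial time and contains Zeng's theorem. For 0-1 additive valuations, it says that each component must be at most one edge deletion away from bipartite. Finally, when valuations are strictly increasing on incident edges, every instance with an EFX orientation has one that is also Pareto optimal.
\end{abstract}
\maketitle

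\section{Introduction}

When indivisible goods are shared among agents, some envy is often unavoidable. \emph{Envy-freeness up to any good} (EFX) \cite{CKM} tolerates envy only if it disappears upon the removal of any one good from the envied bundle. An agent for whom this requirement fails is called \emph{strongly envious}.

Christodoulou, Fiat, Koutsoupias and Sgouritsa \cite{CFKS} studied EFX when the agents are the vertices of a graph and each good is an edge that matters only to its endpoints. EFX allocations always exist in this model, but they may have to give an edge to an agent who has no use for it. An allocation that never does so is an \emph{orientation}. A graph is \emph{strongly EFX-orientable} if it has an EFX orientation for every monotone valuation.

Zeng and Mehta \cite{ZM} tied this property to the chromatic number: $\chi(G)\le2$ is sufficient, and $\chi(G)\le3$ is necessary. They also characterized the corresponding property for 0-1 additive valuations, by a condition that ranges over all forests in $G$. Zeng \cite{Zen} then settled the case of unrestricted valuations. A connected nonbipartite graph $G$ is strongly EFX-orientable exactly when it has a unique nonbipartite block, and $G-v$ is bipartite for some vertex $v$ of degree two in that block.

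We address three further questions. How many agents must be treated unfairly when the chromatic number exceeds three? Which graphs guarantee EFX when some or all of the agents have simple valuations? And, as asked in \cite{ZM}, which graphs guarantee an EFX orientation that is also Pareto optimal?

\subsection{Our Contributions}
Graphs are finite and simple unless we call them multigraphs. Let $\sigma(G)$ be the least $t$ such that every monotone valuation on $G$ has an orientation with at most $t$ strongly envious agents. Call an agent \emph{two-valued} if her individual incident edges have at most two distinct values to her. Call an edge of a nonbipartite component \emph{critical} if deleting it makes that component bipartite. We prove the following.

\begin{itemize}
\item Every graph satisfies
\[
\chi(G)\le 2\sigma(G)+3,
\]
and a 0-1 additive valuation witnesses this. For every $k\ge2$, the minimum of $\sigma$ over all $k$-chromatic graphs is exactly $\lfloor k/2\rfloor-1$ (Theorem~\ref{thm:main}). The bound of \cite{ZM} is the case $\sigma(G)=0$. Applying that bound to disjoint 4-chromatic subgraphs gives only $\sigma(G)\ge\lfloor\chi(G)/4\rfloor$.

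\item Fix $T\subseteq V(G)$. An EFX orientation exists for every valuation whose agents outside $T$ are two-valued if and only if each nonbipartite component has a critical edge with an endpoint outside $T$, or two critical edges with a common endpoint (Theorem~\ref{thm:char}). The case $T=V(G)$ is Zeng's theorem. The case $T=\emptyset$ replaces the forest condition of \cite{ZM} by a polynomial-time test.

\item If valuations are strictly increasing on incident edges, any EFX orientation can be replaced by a Pareto optimal EFX orientation in which nobody is worse off. The graphs that guarantee both properties for all such valuations are exactly the strongly EFX-orientable graphs. For all monotone valuations, they are exactly the disjoint unions of stars (Theorem~\ref{thm:po}).
\end{itemize}

\subsection{Further Related Work}
We describe the results and ideas closest to ours.
\medskip

\noindent{\bf EFX Orientations.}
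Deciding whether a given instance has an EFX orientation is NP-hard \cite{CFKS}, even for graphs with small vertex covers \cite{DEGK}. Bla\v{z}ej, Gupta, Ramanujan and Strulo \cite{BGRS} proved that an EFX orientation exists for symmetric 0-1 additive valuations if deleting one edge makes the graph bipartite. We prove the converse for connected graphs, and extend their existence result to all two-valued agents. Our negative examples build on those of \cite{ZM} and on the star-forest obstructions of \cite{Zen}.
\medskip

\noindent{\bf Folkman's Theorem.}
Folkman \cite{Fol} proved that every graph $G$ has an induced subgraph $H$ with $|V(H)|-2\alpha(H)\ge\chi(G)-2$, where $\alpha$ is the independence number. Such a subgraph need not obstruct EFX, since it could be a disjoint union of odd cycles. We show that when $\chi(G)$ is even, $H$ can be chosen to have a perfect matching. We borrow the contraction of induced even cycles from the proof of Folkman's theorem by Bonamy et al.\ \cite{BCD}, and finish using a theorem of Chudnovsky and Seymour \cite{CS}. The case $\chi(G)=4$ was derived in \cite{ZM} from a theorem of Zang \cite{Zan} and Thomassen \cite{Tho}.
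\medskip

\noindent{\bf Adapted Colorings.}
A vertex coloring is \emph{adapted} to an edge coloring if no edge has the same color as both its endpoints. Hell and Zhu \cite{HZ} showed that a connected graph has an adapted 2-coloring for every 2-coloring of its edges exactly when it is at most one edge deletion away from bipartite. Section~\ref{sec:forb} uses their viewpoint. Our valuations encode only certain edge colorings, so their theorem does not apply directly.
\medskip

\noindent{\bf Organization.}
Section~\ref{sec:prel} fixes notation, and Section~\ref{sec:chi} proves the chromatic bound. Sections~\ref{sec:suf} and~\ref{sec:forb} prove the two directions of the characterization. Section~\ref{sec:po} treats Pareto optimality, and Section~\ref{sec:disc} lists open questions.

\section{Preliminaries}\label{sec:prel}

Let $G=(V,E)$ be a graph. We write $E(v)$ for the set of edges at $v$, $N(v)$ for its set of neighbors, and $N[v]=N(v)\cup\{v\}$. A \emph{valuation} gives each agent $v$ a monotone function $f_v:2^E\to\mathbb R_{\ge0}$ with $f_v(S)=f_v(S\cap E(v))$. We abbreviate $f_v(\{e\})$ to $f_v(e)$. A \emph{favorite} of $v$ is any edge of $E(v)$ that maximizes $f_v(e)$. An additive valuation is \emph{symmetric} if each edge has the same value to both endpoints.

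An \emph{allocation} $X=(X_v)_{v\in V}$ partitions $E$ into possibly empty bundles, and we say that $v$ \emph{holds} the edges of $X_v$. A \emph{partial allocation} may leave some edges unallocated. An \emph{orientation} is an allocation with $X_v\subseteq E(v)$ for all $v$.

\begin{definition}
Agent $u$ \emph{envies} $v$ if $f_u(X_v)>f_u(X_u)$. She \emph{strongly envies} $v$ if $f_u(X_v\setminus\{g\})>f_u(X_u)$ for some $g\in X_v$. An allocation is \emph{EFX} if no agent strongly envies another.
\end{definition}

\begin{definition}
Agent $v$ is \emph{two-valued} if $|\{f_v(e):e\in E(v)\}|\le2$. For $T\subseteq V$, the graph is \emph{$T$-strongly EFX-orientable} if it has an EFX orientation for every valuation in which all agents outside $T$ are two-valued.
\end{definition}

Two-valued agents need not be additive, and different agents may use different values. We use the following standard observation throughout.

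\begin{lemma}\label{lem:envy}
In an orientation, $u$ envies $v$ if and only if $uv$ is an edge held by $v$ and $f_u(uv)>f_u(X_u)$. This envy is strong if and only if $|X_v|\ge2$.
\end{lemma}
\begin{proof}
Since $G$ is simple, $X_v\cap E(u)\subseteq\{uv\}$. Monotonicity gives the first claim. Removing $uv$ from $X_v$ ends the envy, whereas removing any other edge does not change the value of $X_v$ to $u$.
\end{proof}

Thus an orientation is EFX exactly when every envied agent holds a single edge. Also, an agent who holds a favorite envies nobody.

\section{Counting EFX Violations: A Sharp Bound via Matchings}\label{sec:chi}

For a matching $M$ of $G$, let $V(M)$ be the set of vertices it covers, and define
\[
\operatorname{gap}(M)=|M|-\alpha(G[V(M)]).
\]
Let $\mu(G)\ge0$ be the largest gap of a matching in $G$, including the empty matching. Let $f^M$ be the symmetric additive valuation in which the edges of $M$ are worth 1 and all other edges are worth 0.

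In a partial allocation, call an edge \emph{wasted} if neither endpoint holds it. Our first lemma is a counting version of the matching condition in \cite{ZM}.

\begin{lemma}\label{lem:count}
Suppose a partial allocation has $p$ strongly envious agents under $f^M$, and $q$ wasted edges. Then $p+q\ge\operatorname{gap}(M)$.
\end{lemma}
\begin{proof}
Let $S$ consist of the vertices of $V(M)$ that hold their matching edge and whose partner is not strongly envious. If $q_1$ edges of $M$ are wasted, then $|S|\ge|M|-p-q_1$. The partner of a vertex $v\in S$ has value 0 and is not strongly envious, so $v$ holds only her matching edge.

Hence every edge of $G[S]$ is a wasted edge outside $M$, and there are at most $q-q_1$ of them. Deleting one endpoint of each leaves an independent set of size at least $|M|-p-q$.
\end{proof}

To find a matching with a large gap, we use two ways of \emph{folding} an induced subgraph $Z$.
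\begin{itemize}
\item If $Z$ is an induced even cycle with color classes $A$ and $B$, merge $A$ into a new vertex $a$ and $B$ into a new vertex $b$.
\item If $Z$ is an induced path $a_1za_2$, delete $z$ and merge $A=\{a_1,a_2\}$ into a new vertex $a$.
\end{itemize}
In both cases, parallel edges are replaced by single edges.

\begin{lemma}\label{lem:fold}
If $G'$ is obtained from $G$ by folding, then $\mu(G')\le\mu(G)$.
\end{lemma}
\begin{proof}
Put $\ell=|A|$. Let $M'$ be a matching of $G'$, and let $\alpha'=\alpha(G'[V(M')])$. If $M'$ covers no new vertex, it is a matching of $G$ with the same gap. Otherwise we modify it into a matching $M$ of $G$ as follows.
\begin{enumerate}
\item Suppose $Z$ is a path and $ax\in M'$. We may assume that $x$ is adjacent to $a_1$. Replace $ax$ by $a_1x$ and $za_2$.
\item Suppose $Z$ is a cycle and $ab\in M'$. Replace $ab$ by a perfect matching of $Z$.
\item Suppose $Z$ is a cycle and $M'$ contains distinct edges $ax$ and $by$. Choose $a_0\in A$ adjacent to $x$ and $b_0\in B$ adjacent to $y$. Each component of $Z-a_0-b_0$ is a path with an even number of vertices. Replace $ax$ and $by$ by $a_0x$, $b_0y$ and a perfect matching of these paths.
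\item Suppose $Z$ is a cycle and just one new vertex is covered, say by $ax\in M'$. Choose $a_0\in A$ adjacent to $x$, and a neighbor $b_0$ of $a_0$ on $Z$. Replace $ax$ by $a_0x$ and a perfect matching of $Z-a_0-b_0$. The vertex $b_0$ stays uncovered.
\end{enumerate}
In each case $|M|=|M'|+\ell-1$, and the two matchings cover the same vertices of $G-V(Z)$.

Let $I$ be an independent set of $G[V(M)]$. If $|I\cap V(Z)|\le\ell-1$, then $|I|\le\alpha'+\ell-1$. Otherwise $I\cap V(Z)$ equals $A$ or $B$, where $B$ is possible only in cases (2) and (3). Replacing this class by the corresponding new vertex gives an independent set of $G'[V(M')]$. Again $|I|\le\alpha'+\ell-1$. Therefore $\operatorname{gap}(M)\ge\operatorname{gap}(M')$.
\end{proof}

Once there is no even cycle to fold, the following theorem applies.

\begin{lemma}[Chudnovsky and Seymour \cite{CS}]\label{lem:cs}
Every nonempty graph with no induced cycle of even length has a vertex whose neighborhood is the union of two possibly empty cliques.
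\end{lemma}

\begin{theorem}\label{thm:folkman}
Every graph satisfies $\mu(G)\ge\lfloor\chi(G)/2\rfloor-1$.
\end{theorem}
\begin{proof}
Suppose not. Then for some $t\ge1$ and $s=2t+2$, there is a graph $G$ with $\chi(G)\ge s$ and $\mu(G)<t$. Choose one with as few vertices as possible.

Deleting vertices and folding do not increase $\mu$. Hence every proper induced subgraph of $G$, and every graph obtained by folding $G$, is $(s-1)$-colorable. In particular $G$ is 2-connected, since otherwise we could combine colorings of its blocks. Also, $G$ contains no $K_s$, because a perfect matching of $K_s$ has gap $t$.
\smallskip

\emph{Step 1: $G$ has no induced even cycle.}
If it had one, an $(s-1)$-coloring of the folded graph would give an $(s-1)$-coloring of $G$.
\smallskip

\emph{Step 2: Every vertex has degree at least $s$.}
If $z$ has degree at most $s-2$, an $(s-1)$-coloring of $G-z$ extends to $G$. Suppose $z$ has degree $s-1$. As there is no $K_s$, it has nonadjacent neighbors $a_1,a_2$. Folding $a_1za_2$ gives an $(s-1)$-coloring of $G-z$ in which $a_1$ and $a_2$ have the same color. At most $s-2$ colors appear on $N(z)$, so this coloring also extends to $G$, a contradiction.
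\smallskip

By Step 1 and Lemma~\ref{lem:cs}, there is a vertex $v$ whose neighborhood can be partitioned into cliques $Q_1,Q_2$. Thus $\alpha(G[N[v]])\le2$. Every set $W\subseteq N[v]$ containing $v$ has a spanning path, which visits $W\cap Q_1$, then $v$, then $W\cap Q_2$. So $G[W]$ has a perfect matching whenever $|W|$ is even.
\smallskip

\emph{Step 3: $|N[v]|=s+1$.}
Step 2 gives $|N[v]|\ge s+1$. If $|N[v]|\ge s+2$, choose $W$ as above with $|W|=s+2$. Its perfect matching has gap at least $(s+2)/2-2=t$, a contradiction.
\smallskip

Put $R=V\setminus N[v]$.
\smallskip

\emph{Step 4: Some odd cycle of $G[R]$ has a vertex with a neighbor in $N(v)$.}
The set $N(v)$ is not a clique, so one of its vertices has at most $s-1$ neighbors in $N[v]$. By Step 2, $R$ is nonempty.

For $x\in R$, the set $N(x)\cap N(v)$ is a clique, since two nonadjacent members would form an induced 4-cycle with $x$ and $v$. Adding $v$ gives a larger clique, so $|N(x)\cap N(v)|\le s-2$. By Step 2, $G[R]$ has minimum degree at least two.

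Choose a block $D$ of $G[R]$ that contains at most one cut vertex of $G[R]$. The degree bound shows that $D$ is neither a vertex nor an edge, so every vertex of $D$ lies on a cycle in $D$. If no edge joined $D$ to $N(v)$, deleting at most one vertex would separate the rest of $D$ from $v$. Since $G$ is 2-connected, there is an edge $ru$ with $r\in V(D)$ and $u\in N(v)$.

Let $C$ be a shortest cycle through $r$ in $G[R]$. A chord would give a shorter cycle through $r$, so $C$ is induced. It is odd by Step 1.
\smallskip

To finish, write $|V(C)|=2j+1$. Let $M$ consist of $ru$, a perfect matching of $C-r$, and a perfect matching of $G[N[v]\setminus\{u\}]$. The last of these exists by Step 3. Then
\[
|M|=1+j+s/2=t+j+2,
\qquad
\alpha(G[V(M)])\le\alpha(C)+\alpha(G[N[v]])\le j+2.
\]
So $\operatorname{gap}(M)\ge t$, the final contradiction.
\end{proof}

Complete graphs show that richer valuations cannot force a better bound.

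\begin{proposition}\label{prop:clique}
For $n\ge2$, we have $\sigma(K_n)\le\lfloor n/2\rfloor-1$.
\end{proposition}
\begin{proof}
Given a valuation, let each agent select one favorite. The edges selected by both endpoints form a matching $P$. We give every selected edge to an agent who selected it. However the other edges are oriented, all but at most $|P|$ agents hold a favorite and envy nobody. This suffices unless $|P|=\lfloor n/2\rfloor$.

In that case, at most one vertex $z$ is uncovered by $P$. Take $uv\in P$, and name its endpoints so that $z$, if it exists, did not select $zu$. Give $uv$ to $v$. No other edge at $u$ was selected, so give all of them to $u$. Give each unselected edge at $v$ to its other endpoint. Now $u$ can envy only $v$, who holds a single edge. At most $|P|-1$ agents are strongly envious.
\end{proof}

\begin{theorem}\label{thm:main}
Every graph $G$ has a symmetric 0-1 additive valuation under which every orientation has at least $\lfloor\chi(G)/2\rfloor-1$ strongly envious agents, and every EFX partial allocation wastes at least that many edges. In particular, $\chi(G)\le2\sigma(G)+3$. For every $k\ge2$,
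\[
\min\{\sigma(G):\chi(G)=k\}=\lfloor k/2\rfloor-1.
\]
\end{theorem}
\begin{proof}
Take $f^M$ for a matching $M$ of maximum gap, and apply Theorem~\ref{thm:folkman} and Lemma~\ref{lem:count}. By Proposition~\ref{prop:clique}, $K_k$ attains the minimum.
\end{proof}

\section{Two-Valued Agents: Sufficient Condition via Critical Edges}\label{sec:suf}

We now turn to exact EFX. An edge of a connected nonbipartite graph is critical precisely when it lies on every odd cycle. The proof below uses the picking procedure of \cite{ZM}, and lets the valuation determine which side of a bipartition picks.

\begin{lemma}\label{lem:suf}
Let $G$ be connected and $T\subseteq V$. Suppose that $G$ is bipartite, or has a critical edge with an endpoint outside $T$, or has two critical edges with a common endpoint. Then $G$ is $T$-strongly EFX-orientable.
\end{lemma}
\begin{proof}
Fix a valuation whose agents outside $T$ are two-valued. If $G$ has a bipartition $(A,B)$, let each nonisolated agent in $A$ take a favorite, and orient the remaining edges toward $B$. Agents in $A$ hold at most one edge, and agents in $B$ are unenvied. This orientation is EFX, so assume that $G$ is not bipartite.
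\smallskip

\emph{Case 1: Some critical edge $e=ab$ is a favorite of an endpoint, say $a$.}
Take a bipartition $(A,B)$ of $G-e$. The vertices $a,b$ lie on the same side, say $A$. Give $e$ to $a$. Let each other agent in $A$ take her most valuable edge to $B$, if she has one, and orient the remaining edges toward $B$. Again agents in $A$ hold at most one edge and agents in $B$ are unenvied.
\smallskip

\emph{Case 2: No critical edge is a favorite of either endpoint.}
By hypothesis, we can choose a critical edge $e=ab$ such that one of the following holds:
\begin{enumerate}
\item[(i)] $a\notin T$;
\item[(ii)] there is another critical edge $e'$ at $a$ with $f_a(e')\ge f_a(e)$.
\end{enumerate}
Take a bipartition $(A,B)$ of $G-e$ with $a,b\in A$. Let each agent in $B$ take a favorite, and orient all remaining edges except $e$ toward $A$. Agents in $B$ envy nobody and hold one edge each. However we orient $e$, strong envy can therefore occur only between $a$ and $b$.

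If $a$ holds nothing so far, give her $e$. Then she holds a single edge and does not envy $b$, so the orientation is EFX.

Otherwise give $e$ to $b$, who then does not envy $a$. It remains to show that $a$ holds an edge worth at least $f_a(e)$. Under (i), $e$ is not a favorite of $a$, so it has the smaller of her two values and any edge she holds will do. Under (ii), the other endpoint of $e'$ lies in $B$. That agent did not take $e'$, because it is not her favorite, so $a$ holds $e'$.
\end{proof}

\section{Two-Valued Agents: Forbidden Structures}\label{sec:forb}

We describe valuations by coloring the edges of a subgraph of $G$. Blue edges are worth 1, purple edges are worth $1/2$, and red and uncolored edges are worth 0. The valuation is symmetric and additive. Call the coloring \emph{admissible} if there is a set $D\subseteq V$ such that:
\begin{itemize}
\item no blue edge has both endpoints in $D$;
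\item each vertex outside $D$ meets at most one blue edge;
\item the purple edges form a matching with all endpoints in $D$.
\end{itemize}
The first two conditions imply that the blue edges form vertex-disjoint stars. Given an orientation, color each vertex red if it is envied and blue otherwise.

\begin{lemma}\label{lem:adapt}
For an admissible coloring, every EFX orientation has the following properties.
\begin{enumerate}
\item No red or blue edge has the same color as both its endpoints.
\item The endpoints of a purple edge have different colors.
\item Suppose the edges of a walk from $x$ to $y$ alternate between red and blue. If $x$ has the color of the first edge, then $y$ does not have the color of the last edge.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) An envied agent holds a single edge, and that edge has positive value. So the holder of a red edge is blue. A blue star has more vertices than edges, so one of its vertices holds no blue edge. Her bundle is worth at most $1/2$, and she envies all her neighbors in the star. These red neighbors meet every edge of the star.

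(2) Let $y$ hold the purple edge $xy$. If $x$ holds no blue edge, she holds only worthless edges. Then $x$ is unenvied and envies $y$. Suppose instead that $x$ holds a blue edge $xw$. Since $x\in D$, we have $w\notin D$, so $w$ values no other edge and envies $x$. If $y$ were envied, her bundle would be $\{xy\}$ and the envious agent would be $x$. This is impossible because $x$ has value at least 1.

(3) By (1), the second vertex does not have the color of the first edge. It therefore has the color of the second edge, if there is one. Continue along the walk.
\end{proof}

An \emph{odd $K_4$} is a subdivision of $K_4$ in which all four triangles become odd cycles. The two obstructions in the next lemma are due to \cite{ZM} and \cite{Zen}, respectively. We include short proofs in the present language.

\begin{lemma}\label{lem:known}
Suppose a connected graph contains two odd cycles with at most one common vertex, or contains an odd $K_4$. Then it has a symmetric 0-1 additive valuation with no EFX orientation.
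\end{lemma}
\begin{proof}
In the first case, let $P$ be a shortest path between the cycles $C_1,C_2$, with ends $x_1\in C_1$ and $x_2\in C_2$. It may have length zero. Starting at $x_1$, traverse $C_1$, then $P$, then $C_2$, coloring the edges alternately blue and red, beginning with blue. This is admissible with $D=\{x_1,x_2\}$, since $P$ is red if it is a single edge.

Consider an EFX orientation. The cycle $C_1$ begins and ends with blue edges, so $x_1$ is red by Lemma~\ref{lem:adapt}(3). Following $P$, we find that $x_2$ has the color of the first edge of $C_2$. This is also the color of its last edge, contradicting Lemma~\ref{lem:adapt}(3).

In the second case, let $v_1,\dots,v_4$ be the branch vertices and $P_{ij}$ the paths between them. Each subdivided triangle contains an even number of even paths. Hence there is a set $D$ of branch vertices such that $P_{ij}$ is even exactly when one of its ends lies in $D$ and the other does not. Indeed, the branch vertices joined to $v_1$ by even paths form such a set. After taking the complement and renumbering if necessary, we have $D\subseteq\{v_1,v_2\}$.

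Let the \emph{base color} of $v_i$ be blue if $v_i\in D$ and red otherwise. Color each path alternately, as follows. For $i\in\{1,2\}$ and $j\in\{3,4\}$, the edge at each end of $P_{ij}$ gets the base color of that end. For $P_{12}$ and $P_{34}$, it gets the opposite color. The parities of the paths make this possible. The coloring is admissible: branch vertices outside $D$ meet one blue edge, and a colored edge inside $D$ must be $P_{12}$, which is then red.

In an EFX orientation, Lemma~\ref{lem:adapt}(3) applied to $P_{12}$ shows that some $v_i$ with $i\in\{1,2\}$ has its base color. The same holds for some $v_j$ with $j\in\{3,4\}$. The path $P_{ij}$ now contradicts that lemma.
\end{proof}

To handle the remaining graphs, we use Seymour's packing theorem. It is often stated for odd $K_4$ minors, which is equivalent to the form below because $K_4$ is cubic.

\begin{lemma}[Seymour {\cite{Sey}}; see {\cite[Chapter 75]{Sch}}]\label{lem:sey}
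In a loopless multigraph containing no odd $K_4$, the maximum number of edge-disjoint odd cycles equals the minimum size of an edge set that meets every odd cycle.
\end{lemma}

If two edge-disjoint cycles have $m\ge2$ common vertices, these vertices divide each cycle into $m$ paths, which we call its \emph{segments}.

\begin{lemma}\label{lem:segments}
Let $C_1,C_2$ be edge-disjoint odd cycles of minimum total length in a loopless multigraph, and suppose they have at least two common vertices. Then there is a bijection between their segments under which corresponding segments have the same ends and lengths of the same parity.
\end{lemma}
\begin{proof}
Let $Q$ be a segment of $C_2$. Of the two paths in $C_1$ between the ends of $Q$, exactly one has the parity of $Q$. Call it $P$. Exchanging $P$ and $Q$ turns $C_1$ into an odd cycle and $C_2$ into an odd closed trail. These are edge-disjoint and have the same total length as before.

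If an interior vertex of $P$ lay on $C_2$, the trail would repeat a vertex and so contain a shorter odd cycle. This contradicts minimality, so $P$ is a segment of $C_1$. Two distinct segments of $C_2$ with the same ends make up all of $C_2$, and so have different parities. Thus $Q\mapsto P$ is injective, and hence bijective.
\end{proof}

\begin{lemma}\label{lem:nec}
Let $G$ be connected and nonbipartite, and suppose its critical edges form a possibly empty matching $K$. Then some symmetric additive valuation with values in $\{0,1/2,1\}$, using $1/2$ only on edges of $K$, has no EFX orientation.
\end{lemma}
\begin{proof}
We may assume that $G$ contains neither obstruction from Lemma~\ref{lem:known}. Form a multigraph $G^*$ by adding a parallel copy of each edge in $K$. Odd cycles and odd $K_4$'s have no parallel edges, so each one in $G^*$ gives one in $G$ on the same vertices. Hence $G^*$ has no odd $K_4$, and any two of its odd cycles share at least two vertices.

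No single edge meets every odd cycle of $G^*$. Indeed, a noncritical edge is avoided by some odd cycle of $G$, and a doubled edge can be replaced by its copy. By Lemma~\ref{lem:sey}, there are two edge-disjoint odd cycles $C_1,C_2$ in $G^*$. Choose them with minimum total length.

Let $x_0,\dots,x_{m-1}$ be their common vertices in order around $C_1$, and put $x_m=x_0$. Let $P_i$ be the segment of $C_1$ from $x_i$ to $x_{i+1}$, and let $Q_i$ be its partner from Lemma~\ref{lem:segments}. If both copies of an edge are used, they lie in different cycles. They are then segments of length one with the same ends, and form one pair $P_i,Q_i$. We can therefore color the corresponding edges of $G$ without conflict, as follows.
\begin{itemize}
\item If $P_i$ and $Q_i$ both have length one, they are copies of an edge in $K$. Color that edge purple.
\item Otherwise, choose one of the two paths that has length at least two, and color it alternately starting with blue at $x_i$. Color the other path alternately starting with red at $x_i$.
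\end{itemize}
No segment of length one is blue, each interior vertex of a segment meets one blue edge, and $K$ is a matching. So the coloring is admissible with $D=\{x_0,\dots,x_{m-1}\}$.

Suppose there is an EFX orientation. We claim that $x_i$ and $x_{i+1}$ have different colors exactly when $P_i$ has odd length. For a purple edge, this is Lemma~\ref{lem:adapt}(2). Otherwise, $x_i$ has the color of the first edge of one of $P_i,Q_i$. Applying Lemma~\ref{lem:adapt}(3) to that path proves the claim, since the two paths have the same parity.

The lengths of the paths $P_i$ sum to the odd length of $C_1$. So the color changes an odd number of times along $x_0,x_1,\dots,x_m=x_0$, which is impossible.
\end{proof}

\begin{theorem}\label{thm:char}
For a graph $G$ and a set $T\subseteq V$, the following are equivalent.
\begin{enumerate}
\item[(a)] $G$ is $T$-strongly EFX-orientable.
\item[(b)] $G$ has an EFX orientation for every symmetric additive valuation with values in $\{0,1/2,1\}$ that uses $1/2$ only on edges with both endpoints in $T$.
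\item[(c)] Every nonbipartite component has a critical edge with an endpoint outside $T$, or two critical edges with a common endpoint.
\end{enumerate}
These conditions can be tested in polynomial time. When they hold, the orientation promised by (a) can be found in polynomial time from the values of single edges.
\end{theorem}
\begin{proof}
In the valuations of (b), every agent outside $T$ is two-valued, so (a) implies (b). If (c) fails, the critical edges of some nonbipartite component form a matching with all endpoints in $T$. Apply Lemma~\ref{lem:nec} to that component, and give all other edges value 0. This shows that (b) fails. Lemma~\ref{lem:suf}, applied to each component, shows that (c) implies (a).

The critical edges can be found with one bipartiteness test per edge. The construction in Lemma~\ref{lem:suf} then needs only a bipartition and comparisons between single edges.
\end{proof}

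\begin{corollary}
A graph has an EFX orientation for every 0-1 additive valuation if and only if each component can be made bipartite by deleting at most one edge. Such a graph has an EFX orientation whenever all agents are two-valued.
\end{corollary}
\begin{proof}
Take $T=\emptyset$ in Theorem~\ref{thm:char}. The guarantee for 0-1 additive valuations follows from (a) and implies (b).
\end{proof}

Taking $T=V$ recovers the theorem of \cite{Zen}. To see this, let $G$ be connected and nonbipartite. If two critical edges meet at $v$, every odd cycle uses both. Then $G-v$ is bipartite and there is just one nonbipartite block. Every edge of that block lies on an odd cycle, so $v$ has degree two in it. Conversely, under Zeng's condition, every odd cycle uses both edges at $v$ in that block.

For an intermediate example, take two triangles sharing an edge, which is then the only critical edge. This graph is not strongly EFX-orientable \cite{ZM}. Theorem~\ref{thm:char} shows that requiring just one endpoint of the shared edge to be two-valued restores the guarantee.

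\section{Pareto Optimality: Improving an EFX Orientation}\label{sec:po}

An allocation is \emph{Pareto optimal} (PO) if no allocation makes some agent better off and none worse off. A valuation is \emph{strictly increasing} if $f_v(S)<f_v(S')$ whenever $S\subsetneq S'\subseteq E(v)$. For example, this holds if the valuation is additive and every edge has positive value to both endpoints.

\begin{lemma}\label{lem:po}
Let $X$ be an EFX orientation for a strictly increasing valuation. Then there is an orientation $Y$ that is EFX and PO, with $f_v(Y_v)\ge f_v(X_v)$ for all $v$.
\end{lemma}
\begin{proof}
Among the EFX orientations in which nobody is worse off than in $X$, choose one of maximum total value, and rename it $X$. Its envy relation is acyclic. Indeed, every agent on an envy cycle holds a single edge, and giving each of them the edge she envies makes all of them better off. Bundles with at least two edges are unchanged and remain unenvied. The result would be an EFX orientation of larger total value.

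List first the agents who are unenvied in $X$. Then list the envied agents so that $w$ precedes $v$ whenever $v$ envies $w$. Among all orientations $Y$ with $f_v(Y_v)\ge f_v(X_v)$ for every $v$, choose one whose vector of values is lexicographically largest in this order.

Any allocation can be turned into an orientation without hurting anyone, by giving each wasted edge to an endpoint. A Pareto improvement of $Y$ would therefore contradict its choice. So $Y$ is PO.

Suppose $u$ envies $v$ in $Y$. Then $uv\in Y_v$ and
\[
f_u(uv)>f_u(Y_u)\ge f_u(X_u).
\]
It follows that $uv\notin X_u$. So $u$ also envies $v$ in $X$, and $X_v=\{uv\}$. Suppose that $Y_v$ contains another edge $vw$. In $X$, this edge is held by $w$. Either $w$ is unenvied in $X$, or $X_w=\{vw\}$ and $v$ envies her there. In both cases $w$ precedes $v$.

Modify $Y$ by moving $vw$ to $w$. Agent $v$ keeps all of $X_v$, and $w$ gains strictly. This contradicts the choice of $Y$. Hence every envied agent in $Y$ holds a single edge, and $Y$ is EFX.
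\end{proof}

\begin{theorem}\label{thm:po}
Let $G$ be a graph.
\begin{enumerate}
\item Every strictly increasing valuation on $G$ has an orientation that is EFX and PO if and only if $G$ is strongly EFX-orientable.
\item Every monotone valuation on $G$ has such an orientation if and only if every component of $G$ is a star, possibly a single vertex.
\end{enumerate}
\end{theorem}
\begin{proof}
(1) The ``if'' direction follows from Lemma~\ref{lem:po}. For the converse, let $f$ be any valuation. List the edges at each $v$ in nondecreasing order of $f_v$, and let $g_v$ be the additive valuation that gives the $i$th edge value $2^i$. Then $g$ is strictly increasing, so it has an EFX orientation $X$.

If $u$ envies $v$ under $f$, then $uv$ comes after every edge of $X_u$ in the list of $u$. Thus $g_u(uv)>g_u(X_u)$, and so $|X_v|=1$. Hence $X$ is EFX under $f$.

(2) Suppose every component is a star, and fix a center in each. Give a leaf her edge if she strictly prefers it to the empty bundle. Give all other edges to the centers. Leaves envy nobody and hold at most one edge, so this orientation is EFX. An allocation that hurts nobody must leave these edges with their leaves, and then no agent can gain. So the orientation is PO.

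If some component is not a star, it has an edge $uv$ whose endpoints both have degree at least two. Use an additive valuation in which $uv$ is worth 2 to both endpoints. Let another edge at $u$ be worth 1 to $u$ alone, and another edge at $v$ be worth 1 to $v$ alone. Set all other values to 0. A PO orientation gives these two edges to $u$ and $v$, respectively. The endpoint that also receives $uv$ is then strongly envied by the other.
\end{proof}

\section{Discussion}\label{sec:disc}

For simple graphs, Theorem~\ref{thm:main} determines exactly how many EFX violations the chromatic number alone forces. Theorem~\ref{thm:char} shows that restricting agents to two values affects the guarantee only at the endpoints of critical edges.

Several questions remain. We do not know whether $\sigma(G)\le t$ can be tested in polynomial time for each fixed $t\ge1$. The proof of Lemma~\ref{lem:po} optimizes over orientations and does not give a polynomial-time algorithm. Finally, one can weaken EFX by removing any $k$ goods from an envied bundle, and orientations with this weaker property may also fail to exist \cite{FKW}. For fixed $k\ge2$, do the graphs that always admit them have bounded chromatic number?

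\begin{thebibliography}{BGRS25}

\bibitem[BCD+20]{BCD}
M.~Bonamy, P.~Charbit, O.~Defrain, G.~Joret, A.~Lagoutte, V.~Limouzy, L.~Pastor and J.-S.~Sereni.
Revisiting a theorem by Folkman on graph colouring.
\emph{Electron. J. Combin.} 27(1), 2020. arXiv:1907.11429.

\bibitem[BGRS25]{BGRS}
V.~Bla\v{z}ej, S.~Gupta, M.~S.~Ramanujan and P.~Strulo.
Tractable graph structures in EFX orientation.
arXiv:2506.15379, 2025.

\bibitem[CFKS23]{CFKS}
G.~Christodoulou, A.~Fiat, E.~Koutsoupias and A.~Sgouritsa.
Fair allocation in graphs.
In \emph{Proc. 24th ACM Conference on Economics and Computation}, 473--488, 2023.

\bibitem[CKM+19]{CKM}
I.~Caragiannis, D.~Kurokawa, H.~Moulin, A.~D.~Procaccia, N.~Shah and J.~Wang.
The unreasonable fairness of maximum Nash welfare.
\emph{ACM Trans. Econ. Comput.} 7(3), Article 12, 2019.

\bibitem[CS23]{CS}
M.~Chudnovsky and P.~Seymour.
Even-hole-free graphs still have bisimplicial vertices.
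\emph{J. Combin. Theory Ser. B} 161, 331--381, 2023. arXiv:1909.10967.

\bibitem[DEGK24]{DEGK}
A.~Deligkas, E.~Eiben, T.-L.~Goldsmith and V.~Korchemna.
EF1 and EFX orientations.
arXiv:2409.13616, 2024.

\bibitem[FKW26]{FKW}
A.~Filos-Ratsikas, G.~Kalantzis and F.~Wang.
Approximate envy-free allocations up to any $k$ goods.
arXiv:2605.10371, 2026.

\bibitem[Fol70]{Fol}
J.~H.~Folkman.
An upper bound on the chromatic number of a graph.
In \emph{Combinatorial Theory and Its Applications II}, 437--457. North-Holland, 1970.

\bibitem[HZ08]{HZ}
P.~Hell and X.~Zhu.
On the adaptable chromatic number of graphs.
\emph{European J. Combin.} 29, 912--921, 2008.

\bibitem[Sch03]{Sch}
A.~Schrijver.
\emph{Combinatorial Optimization: Polyhedra and Efficiency}.
Springer, 2003.

\bibitem[Sey77]{Sey}
P.~D.~Seymour.
The matroids with the max-flow min-cut property.
\emph{J. Combin. Theory Ser. B} 23, 189--222, 1977.

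\bibitem[Tho01]{Tho}
C.~Thomassen.
Totally odd $K_4$-subdivisions in 4-chromatic graphs.
\emph{Combinatorica} 21, 417--443, 2001.

\bibitem[Zan98]{Zan}
W.~Zang.
Proof of Toft's conjecture: every graph containing no fully odd $K_4$ is 3-colorable.
\emph{J. Comb. Optim.} 2, 117--188, 1998.

\bibitem[Zen26]{Zen}
J.~A.~Zeng.
A polynomial time characterization for strongly EFX orientable graphs.
arXiv:2609.36498, 2026.

\bibitem[ZM24]{ZM}
J.~A.~Zeng and R.~Mehta.
On the structure of EFX orientations on graphs.
arXiv:2404.13527, 2024.

\end{thebibliography}

\end{document}
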